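# One Swap Inequality: A Simpler Proof of the Exposure–Burden Incompatibility

Claude

*Autonomous unpublished manuscript*

## Abstract

A router with a fixed contact budget can try to equalize how often two groups are contacted, or how often they are contacted against their wishes. Leshchikova, Kuskova, Zaytsev and Klimov (2026) showed that group-threshold routing generically cannot do both, and that a band of policies separates the two goals. We derive their theorem from one inequality: moving budget between the groups moves the burden gap in the same direction as the exposure gap, and no faster. The proof needs no regularity assumption on the receptivity distributions, no pointwise comparison of the groups, and no reference to the unconstrained optimum. It also decides exactly when burden parity is attainable, a step at which the original argument needs a further hypothesis.

## 1 Introduction

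A contact made by an automated agent may be welcome or unwelcome, so a routing policy hands out attention and burden together. Leshchikova et al. (2026) call this *signed exposure*. Their central result is that equal attention and equal burden are compatible only if the groups' most receptive members are, on average, equally receptive. This is their Theorem 1, which their introduction calls Theorem 2.

Their proof is short but has several components. It takes a continuous, strictly increasing burden curve for each group and compares the two curves pointwise. It then locates burden parity between exposure parity and the unconstrained optimum. A later proposition on the burden ratio supplies the uniqueness that keeps burden parity out of the band.

We replace these components by one observation about differences: a contact counts $1$ toward exposure and between $0$ and $1$ toward burden. It has three consequences. **(i)** The full incompatibility follows, with the groups compared only at the budget (Theorem 1). **(ii)** Burden parity exists exactly when one endpoint test is passed (Theorem 1(iv)). **(iii)** The band has an explicit minimum width (Corollary 1).

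The whole proof is in Section 4. Section 5 contains complements that the proof does not use.

## 2 Related work

**Signed exposure.** The model and the theorem are due to Leshchikova et al. (2026), whose proof is the only earlier one we know. Their Proposition 1 transfers marginal receivers between groups to differentiate yield. Their Proposition 2 shows that the burden ratio increases with the exposure ratio, and is the closest precursor of our argument. We measure the transfer by differences, so that monotonicity, continuity and a quantitative separation come from the same inequality.

**Selection under a budget.** Liu et al. (2018) index threshold policies by selection rates and reduce fairness-constrained selection to one variable. Goethals et al. (2024) bound the cost of fairness at a fixed budget by the proportion of swapped decisions times the cost of a swap. Our upper bound applies that accounting to the gap between two groups.

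**Impossibility from one relation.** Kleinberg et al. (2017) and Chouldechova (2017) proved the standard incompatibilities for risk scores. Chouldechova reads hers off a single equation linking the competing criteria, and we follow that style. No result from any of these papers is used in our proofs.

## 3 Setup

A continuum of receivers consists of groups $A$ and $B$, with positive shares $\pi_A+\pi_B=1$. Each receiver welcomes a contact with some probability $e\in[0,1]$, so contacting that receiver imposes burden $1-e$. Rank each group by decreasing $e$, breaking ties once and for all. Let $m_g(t)$ be the mean of $e$ over the top fraction $t$ of group $g$.

Fix a budget $q\in(0,1]$. A *group-threshold policy* contacts the top fraction $t_g$ of each group, where $\pi_At_A+\pi_Bt_B=q$. These are the yield-optimal policies of the original theorem, since any other selection with the same fractions trades higher-ranked receivers for lower-ranked ones. Below, "policy" always means a group-threshold policy at budget $q$.

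The per-capita burden of group $g$ is
$$h_g=t_g\bigl(1-m_g(t_g)\bigr),$$
read as $0$ when $t_g=0$. Put $r=t_A/t_B$ and $\beta=h_A/h_B$. *Exposure parity* is $r=1$, and *burden parity* is $\beta=1$.

We assume only that $m_A(q)<1$ and $m_B(q)<1$, which is automatic for the strictly decreasing $m_g$ of the original setting. Some group always has $t_g\ge q$, and hence $h_g>0$. So $\beta\in[0,\infty]$ is well defined, and $\beta=1$ means $h_A=h_B$.

**Gaps in place of ratios.** Index policies by the *exposure gap* $x=t_A-t_B$. The budget gives
$$t_A=q+\pi_Bx,\qquad t_B=q-\pi_Ax .$$
The feasible values of $x$ form a closed interval containing $0$, on which $r$ increases strictly with $x$. Write $D(x)=h_A-h_B$ for the *burden gap*. Exposure parity is now $x=0$, and burden parity is $D(x)=0$.

## 4 The swap inequality and the parity incompatibility

**Proposition 1 (Swap inequality).** *For feasible $x<x'$,*
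$$0<D(x')-D(x)\le x'-x. \tag{1}$$

*Proof.* Passing from $x$ to $x'$ adds a fraction $\pi_B(x'-x)$ of $A$ to the contacted set and drops a fraction $\pi_A(x'-x)$ of $B$. These fractions total $x'-x$, and each raises $D$ by its size times its mean value of $1-e\in[0,1]$. The rise is strict because $x'>0$ or $x<0$, so a positive mass of the moved receivers lies outside its group's top fraction $q$, where $e\le m_g(q)<1$. ∎

**Theorem 1 (Exposure–burden incompatibility).**

1. *At exposure parity, $t_A=t_B=q$ and $\beta=\dfrac{1-m_A(q)}{1-m_B(q)}$. This is $1$ exactly when $m_A(q)=m_B(q)$.*
2. *Burden parity is equivalent to $t_A(1-m_A(t_A))=t_B(1-m_B(t_B))$. At most one policy attains it. If $m_A(q)<m_B(q)$, that policy has exposure ratio $r^*<1$.*
3. *Some policy attains both parities exactly when $m_A(q)=m_B(q)$. If $m_A(q)<m_B(q)$ and $r^*$ exists, every policy with $r^*<r<1$ violates both.*
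4. *Let $m_A(q)<m_B(q)$. If $q\le\pi_B$, then $r^*$ exists. If $q>\pi_B$, it exists exactly when*
$$a\bigl(1-m_A(a)\bigr)\le 1-m_B(1),\qquad a=(q-\pi_B)/\pi_A .$$

We refer to these parts as (i)–(iv).

*Proof.* At $x=0$ we have $h_g=q(1-m_g(q))$, which gives (i) and the first claim of (iii). The equation in (ii) says $D(x)=0$, and by (1) it has at most one solution $x^*$.

Now let $m_A(q)<m_B(q)$, that is, $D(0)>0$. By (1), any zero $x^*$ is negative, and on $(x^*,0)$ we have $x<0<D(x)$. This completes (ii) and (iii).

By (1) again, $D$ is continuous and increasing, so it has a zero exactly when $D\le0$ at the smallest feasible $x$. If $q\le\pi_B$, that policy has $t_A=0$, so $D=-h_B\le0$. Otherwise it has $(t_A,t_B)=(a,1)$, which gives (iv). ∎

**Relation to the original statement.** Parts (i)–(iii) are the theorem of Leshchikova et al., with uniqueness added and the hypothesis of (ii) weakened. They require $m_A<m_B$ throughout the relevant range, whereas we require it only at $q$, which always lies between $t_A$ and $t_B$. As in their paper, $A$ names the less receptive group. If $m_A(q)>m_B(q)$, exchanging the labels gives the band $(1,r^*)$. Their statement takes the existence of $r^*$ for granted, and part (iv) proves it in every case where it is true.

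| Step | Original argument | This argument |
|---|---|---|
| $r^*<1$ | Two increasing burden curves and pointwise dominance | $D(0)>0$ and (1) |
| No parity inside the band | Separate proposition on $\beta(r)$ | (1) |
| Continuity | Inherited from continuity of $m_A$ and $m_B$ | (1) |
| Existence of $r^*$ | Asserted burden ordering at the unconstrained optimum | Endpoint value and (1) |

*Table 1: What each step rests on.*

## 5 Locating the band

**The unconstrained optimum need not bracket burden parity.** Let $r_0$ be the exposure ratio when both groups face the same threshold on $e$. The original proof obtains $r^*\in(r_0,1)$ from $\beta(r_0)<1<\beta(1)$. When these inequalities hold, as Proposition 2 of that paper explicitly assumes, (1) gives the same conclusion. However, lower receptivity of $A$ does not imply $\beta(r_0)<1$.

Take $\pi_A=\pi_B=\tfrac12$, with $e$ uniform on $[0,\tfrac12]$ in $A$ and uniform on $[0,1]$ in $B$. Then
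$$m_A(t)=\frac12-\frac t4<1-\frac t2=m_B(t)\quad\text{for all }t\in(0,1],$$
and
$$h_A=\frac{t_A}{2}+\frac{t_A^2}{4},\qquad h_B=\frac{t_B^2}{2}.$$

- At $q=\tfrac58$, the common threshold is $\tfrac14$. It gives $(t_A,t_B)=(\tfrac12,\tfrac34)$ and $\beta(r_0)=\tfrac{10}{9}>1$. The test in (iv) reads $\tfrac9{64}\le\tfrac12$, so $r^*$ exists, but by (1) it lies *below* $r_0$.
- At $q=\tfrac9{10}$, every policy has $t_A\ge\tfrac45$, so $h_A\ge\tfrac{14}{25}>\tfrac12\ge h_B$. No policy attains burden parity, so the condition in (iv) cannot be dropped.

The following bounds hold wherever $r_0$ lies.

**Corollary 1 (Width of the band).** *Let $\Delta=m_B(q)-m_A(q)>0$. Every policy satisfies*
$$|t_A-t_B|+|h_A-h_B|\ge q\Delta .$$
*If $r^*$ exists, then*
$$\frac{\Delta}{1+\pi_A\Delta}\;\le\;1-r^*\;\le\;1-\frac1{\beta(1)},$$
*where $\beta(1)$ is the burden ratio at exposure parity.*

*Proof.* By (1), $q\Delta=D(0)\le|x|+|D(x)|$, which is the first claim. In particular $|x^*|\ge q\Delta$. The lower bound follows because $1-r^*=|x^*|/(q+\pi_A|x^*|)$ increases with $|x^*|$.

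At burden parity, $h_A=h_B>0$ and $t_A<q<t_B$. Each $m_g$ is nonincreasing, being the running mean of a nonincreasing function. Hence
$$r^*=\frac{1-m_B(t_B)}{1-m_A(t_A)}\ge\frac{1-m_B(q)}{1-m_A(q)}=\frac1{\beta(1)}. \qquad ∎$$

**Comparison with the reported parity points.** At budgets $0.10$, $0.25$ and $0.50$, Leshchikova et al. report $\beta(1)=1.69$, $1.29$ and $1.13$. The corollary caps the corresponding band widths at about $0.41$, $0.22$ and $0.12$. Their reported widths are $0.30$, $0.17$ and $0.09$.

## 6 Discussion and limitations

The original proof was already elementary, and ours shares its idea of shifting budget between the groups. The simplification is that one inequality now does the work of every step in Table 1.

The argument also covers the original paper's extension to group harm intensities $c_A,c_B>0$. The right side of (1) is multiplied by $\max(c_A,c_B)$, and the sign of
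$$D(0)=q\bigl[c_A(1-m_A(q))-c_B(1-m_B(q))\bigr]$$
decides both compatibility and the side on which the band lies.

In a finite pool, part (iv) requires that boundary receivers can be contacted fractionally or at random. Parts (i)–(iii) survive restriction to deterministic policies whenever exposure parity is feasible. We do not address the widening of the band under scarcity, which Leshchikova et al. report as an empirical finding outside the theorem, or their separate results on noise and learning.
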